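# THE MINIMAX NOISE SCHEDULE FOR DENOISING DIFFUSION PROBABILISTIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model with Gaussian reverse kernels incurs a KL error that no amount of training removes. Recent work minimizes an upper bound on this error and arrives at a schedule that is linear in log-SNR. We ask which schedule minimizes the error itself, per dimension and in the worst case over the data, and we solve this problem exactly for every number of steps $T\ge2$. For normalized data and first-step noise $\beta_1$, the minimax error is $T\log\cosh(L/T)$, where $\tanh^2L=1-\beta_1$. The unique minimax schedule is a hyperbolic tangent. The value is attained with explicit scalar reverse variances that do not depend on the data, and full covariance matrices cannot improve it. Under any bound on the entropy of the data, the solution is again explicit and is a shifted sigmoid. We also determine the worst-case error of every other schedule, and show that tuning the schedule to the data asymptotically halves the worst-case error.

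## 1 INTRODUCTION

Denoising diffusion probabilistic models (DDPMs) (Ho et al., 2020) approximate each step of a reversed noising process by a Gaussian. Anonymous (2026) isolates the cost of this approximation, calls it the *Gaussianization error*, and bounds it for all data with a finite second moment. That bound is minimized by the *geometric-odds* schedule, whose log-SNR decreases linearly.

The minimizer of a bound need not minimize the error, and at practical sizes this bound is far from the error. For the geometric-linear CIFAR-10 experiment of that paper, it is roughly $3\times10^4$ nats per dimension. We study the error directly. Schedules are usually fixed once and reused across datasets and resolutions, and likelihoods are reported per dimension, so we judge a schedule by its worst-case error per dimension.

**Problem Setup.** Let $X_0\in\mathbb R^d$ have a finite second moment, and let

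$$X_t=\sqrt{1-\beta_t}\,X_{t-1}+\sqrt{\beta_t}\,Z_t,\qquad t=1,\dots,T,$$

with independent standard Gaussians $Z_t$. Put $\bar\alpha_t:=\prod_{i\le t}(1-\beta_i)$, and let $\gamma_t:=\bar\alpha_t/(1-\bar\alpha_t)$ be the signal-to-noise ratio (SNR). Let $P_t$ be the law of $X_t$. Let $\mathcal K_t$ be the expected KL divergence from $\mathcal L(X_{t-1}\mid X_t)$ to the closest Gaussian, which is the one with the same mean and covariance. The first-step error $\mathcal K_1$ is unaffected by the schedule once $\beta_1$ is fixed. The rest of the pathwise error is

$$\mathcal E:=\underbrace{D_{\rm KL}(P_T\,\|\,\mathcal N(0,I_d))}_{\text{terminal}}+\underbrace{\sum_{t=2}^T\mathcal K_t}_{\text{bulk}}.$$

This is the amount that the Gaussian prior and the Gaussian kernels for $t\ge2$ add to the best variational bound on negative log-likelihood. It also bounds the KL error of the generated law at time $1$. Our question is:

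> Given $T$ and $\beta_1$, which schedule minimizes the supremum of $\mathcal E/d$ over all dimensions $d$ and all data with $\mathbb E\|X_0\|^2\le d$?

With $L:=\operatorname{artanh}\sqrt{1-\beta_1}$, the answer is

$$\boxed{\ \bar\alpha_t=\tanh(L)\,\tanh\!\Big(\frac{T+1-t}{T}\,L\Big),\qquad \sup\frac{\mathcal E}{d}=T\log\cosh\frac LT\ }\tag{1}$$

For $T=4000$ and $\beta_1=2.5\times10^{-5}$, as in the experiment above, the value is about $0.0045$ nats per dimension.

**Our Contributions.**

- **The worst-case error of every schedule.** We show that it equals the value of an explicit optimization over one scalar per noise level (Theorem 1).
- **The exact minimax schedule.** We find the minimax value and its unique minimizer for every number of steps, every pair of endpoints, and every bound on the second moment and on the information in the data (Theorem 2 and Corollary 1). Explicit scalar variances attain the value, so scalar, diagonal and full covariances have the same minimax error.
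- **Comparison with other schedules.** We compute the worst case of the geometric-odds schedule (Corollary 2). We also prove that choosing the schedule after seeing the data lowers the worst-case error by a factor that tends to exactly two (Theorem 3).

Our upper bounds hold in every dimension. The matching lower bounds are approached as $d\to\infty$ with $T$ fixed, and they concern the pathwise error rather than the law of the output alone.

**Paper Structure.** Section 2 rewrites the chain as a Gaussian channel. Section 3 gives a sharp one-step bound, and Section 4 sums it along the chain. Section 5 solves the minimax problem, and Section 6 compares the solution with other schedules. Deferred proofs are in Appendix A.

### 1.1 Related Work

The closest work is Anonymous (2026), whose error we use and whose bulk bound has order $d^3/T^2$ at fixed endpoints. Akhtar et al. (2026) prove a $1/T^2$ rate for the same kernels on bounded data. For isotropic kernels, Benton et al. (2024) obtain order $d/T$ up to logarithms, and Reeves & Pfister (2025) express the pathwise error through the minimum mean-square error (MMSE) curve. Gao & Jiao (2026) determine the worst-case order in $d$ of the leading local error coefficient. For the output law alone, Jiao et al. (2025) prove an $\widetilde O(d^2/T^2)$ bound.

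Several other papers design schedules by optimizing an upper bound. Aghapour et al. (2026) use an entropy bound and obtain linear log-SNR, Wainwright (2026) uses a data-dependent bound, and Kong et al. (2026) use optimal control. The family of Kong et al. includes sigmoid schedules, which Jabri et al. (2023) had adopted empirically. Bao et al. (2022) compute the best data-dependent scalar variances. To our knowledge, no earlier work determines the worst-case Gaussianization error of a schedule exactly, or identifies the minimax schedule.

Two ingredients come from information theory. One is the differential inequality behind the single-crossing property of the MMSE (Guo et al., 2011). The other is the piecewise-Gaussian MMSE curve of superposition codes (Merhav et al., 2010; Bustin & Shamai, 2013). Xun & Price (2026) use random codebooks as hard instances for a different diffusion problem, that of query complexity.

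## 2 THE REVERSE CHAIN AS A GAUSSIAN CHANNEL

Write $X:=X_0$, let $B$ be an independent standard Brownian motion, and set

$$Y_\gamma:=\gamma X+B_\gamma,\qquad\gamma\ge0.$$

The process $Y$ is Markov, and $Y_\gamma$ is a sufficient statistic for $X$ given the path up to $\gamma$. By time inversion, $(X_t)_{t\ge1}$ and $(\sqrt{\bar\alpha_t}\,Y_{\gamma_t}/\gamma_t)_{t\ge1}$ have the same joint law with $X$.

For $0\le r<s$, let $\mathcal K(r,s)$ be the expected KL divergence from $\mathcal L(Y_s\mid Y_r)$ to the closest Gaussian. Rescaling preserves KL divergence, so

$$\mathcal K_t=\mathcal K(\gamma_t,\gamma_{t-1})\quad(t\ge2),\qquad D_{\rm KL}(P_T\,\|\,\mathcal N(0,I_d))\ge\mathcal K(0,\gamma_T).\tag{2}$$

Define the posterior covariance, and the MMSE and information per dimension, by

$$\Sigma_\gamma:=\operatorname{Cov}(X\mid Y_\gamma),\qquad m(\gamma):=\tfrac1d\,\mathbb E\operatorname{tr}\Sigma_\gamma,\qquad i(\gamma):=\tfrac1d\,I(X;Y_\gamma).$$

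We use two standard identities (Guo et al., 2005; 2011; see Benton et al., 2024, for the vector form of the second). If $\mathbb E\|X\|^2<\infty$, then $i$ and $m$ are continuous on $[0,\infty)$, and for $\gamma>0$,

$$i'(\gamma)=\tfrac12m(\gamma),\qquad m'(\gamma)=-\tfrac1d\,\mathbb E\operatorname{tr}\Sigma_\gamma^2.\tag{3}$$

Cauchy–Schwarz gives $m'\le-m^2$. With the conventions $1/0=\infty$ and $1/\infty=0$, it follows that

$$\gamma\mapsto 1/m(\gamma)-\gamma\quad\text{is nondecreasing.}\tag{4}$$

## 3 ONE-STEP GAUSSIAN APPROXIMATION: A SHARP BOUND

Throughout this section, $0\le r<s$ and $\Delta:=s-r$.

### 3.1 A BOUND FROM THE TWO ENDPOINTS

We first record three facts. Part (a) is the entropy representation of Anonymous (2026, Proposition 2), which also appears in Akhtar et al. (2026). For $r>0$, part (c) is the monotonicity in Anonymous (2026, Theorem 1).

**Lemma 1** (One-step errors; proof in Appendix A.1)**.**

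*(a) $\mathcal K(r,s)=\frac12\mathbb E\log\det(I_d+\Delta\Sigma_r)-d\,(i(s)-i(r))$.*

*(b) Let $a\ge0$, and let $f$ be a denoiser with $m_f:=\frac1d\mathbb E\|X-f(Y_r)\|^2<\infty$. The expected KL divergence from $\mathcal L(Y_s\mid Y_r)$ to*

$$\mathcal N\big(Y_r+\Delta f(Y_r),\ \Delta(1+\Delta a)I_d\big)\tag{5}$$

*is $d$ times*

$$\frac12\log(1+\Delta a)+\frac{\Delta\,(m_f-a)}{2(1+\Delta a)}-\big(i(s)-i(r)\big).\tag{6}$$

*(c) If $r<r'<s$, then $\mathcal K(r,s)\ge\mathcal K(r',s)$.*

**Proposition 1** (Two-endpoint bound)**.** *We have $\Delta m(s)<1$, and*

$$i(s)-i(r)\ge-\tfrac12\log\big(1-\Delta m(s)\big),\tag{7}$$

$$\tfrac1d\,\mathcal K(r,s)\le\tfrac12\log\Big[\big(1+\Delta m(r)\big)\big(1-\Delta m(s)\big)\Big].\tag{8}$$

*Proof.* For $\gamma\in[r,s]$, (4) gives $(s-\gamma)m(s)<1$ and

$$m(\gamma)\ge\frac{m(s)}{1-(s-\gamma)m(s)}.$$

Integrating and using (3) proves (7). By concavity of the logarithm, $\mathbb E\log\det(I_d+\Delta\Sigma_r)\le d\log(1+\Delta m(r))$. Lemma 1(a) now gives (8). □

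### 3.2 DATA THAT ATTAIN THE BOUND

The bound (8) is nearly tight when the posterior covariance is isotropic at level $r$, the MMSE drops immediately afterwards, and it then follows a Gaussian MMSE curve until $s$. Superposition codes can do this at many levels at once.

A *staircase* is a nonincreasing, right-continuous function $Q:[0,\infty)\to[0,\infty)$ that takes finitely many values and is eventually zero. We associate with it

$$\mu(\gamma):=\frac{Q(\gamma)}{1+\gamma Q(\gamma)},\qquad\Phi(\gamma):=\frac12\int_0^\gamma\mu.$$

**Proposition 2** (Realization of staircases; proof in Appendix A.2)**.** *For every staircase there are finitely supported laws $P^{(d)}$ on $\mathbb R^d$ such that, as $d\to\infty$,*

$$\tfrac1d\mathbb E\|X\|^2\to Q(0),\qquad i(\gamma)\to\Phi(\gamma)\ \text{ for all }\gamma,\qquad\limsup\tfrac1dH(X)\le\Phi(\infty).$$

*Moreover, whenever $r_d\to r$ and $s_d\to s$,*

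$$\liminf_{d\to\infty}\tfrac1d\,\mathcal K(r_d,s_d)\ge\tfrac12\log\big(1+\Delta\mu(r)\big)-\big(\Phi(s)-\Phi(r)\big).\tag{9}$$

The limit of $i$ is the known information curve of superposition codes. The additional statement (9) shows that a state-dependent full covariance gains nothing per dimension on these data.

## 4 APPLICATION TO THE DIFFUSION CHAIN

An *$n$-step grid* is a sequence $\boldsymbol\gamma=(\gamma_1>\dots>\gamma_{n+1}\ge0)$, with increments $\Delta_t:=\gamma_{t-1}-\gamma_t$. By (2), the choice $n=T-1$ describes the bulk error. The choice $n=T$ with $\gamma_{T+1}=0$ will also account for the terminal error.

Fix a second-moment bound $v\in(0,\infty]$ and an information budget $R\in(0,\infty]$, and assume that

$$\tau:=\gamma_{n+1}+1/v>0.$$

Let $\mathcal P$ be the class of laws, in all dimensions $d$, that have a finite second moment and satisfy

$$\mathbb E\|X\|^2\le vd,\qquad i(\gamma_1)-i(\gamma_{n+1})\le R.$$

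The second condition holds for all discrete data with entropy at most $Rd$. Taking $v=R=\infty$ gives the class considered by Anonymous (2026). The worst-case error of a grid is

$$W(\boldsymbol\gamma):=\sup_{\mathcal P}\ \frac1d\sum_{t=2}^{n+1}\mathcal K(\gamma_t,\gamma_{t-1}).$$

For $a\in[0,\infty)^{n+1}$, put $c_t:=1/a_t-\gamma_t$. Call $a$ *feasible* if

$$c_1\ge\dots\ge c_{n+1}\ge1/v\qquad\text{and}\qquad J(a):=-\frac12\sum_{t=2}^{n+1}\log(1-\Delta_ta_{t-1})\le R.$$

Expanding the product shows that

$$c_{t-1}\ge c_t\iff(1+\Delta_ta_t)(1-\Delta_ta_{t-1})\ge1.\tag{10}$$

In particular, the first condition ensures that $J(a)$ is defined.

**Theorem 1** (Exact worst-case error of a grid)**.** *For every grid with $n\ge1$ steps,*

$$W(\boldsymbol\gamma)=\max_{a\ \rm feasible}F(a),\qquad F(a):=\frac12\sum_{t=2}^{n+1}\log\big[(1+\Delta_ta_t)(1-\Delta_ta_{t-1})\big].$$

*If $\gamma_{n+1}=0$, the supremum defining $W$ is unchanged when restricted to finitely supported laws with $H(X)\le Rd$.*

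*Proof.* The feasible set is compact and $F$ is continuous on it. For a law in $\mathcal P$, the vector $a_t=m(\gamma_t)$ is feasible by (4), (7) and $m(0)\le v$. Summing (8) gives $W\le\max F$.

Conversely, let $a$ be feasible. Setting $a_1=0$ preserves feasibility and does not decrease $F$. Replacing $a$ by $(1-\varepsilon)a$ changes $c_t$ to $(c_t+\varepsilon\gamma_t)/(1-\varepsilon)$. This preserves the ordering and makes the inequalities $c_{n+1}\ge1/v$ and $J(a)\le R$ strict. By continuity of $F$, we may assume that $a_1=0$ and that both are strict.

Take $0<\zeta<\min_t\Delta_t$. Let $Q$ be the staircase that starts at $1/c_{n+1}<v$ and drops from $1/c_t$ to $1/c_{t-1}$ at $\gamma_t+\zeta$, for $t=n+1,\dots,2$. Then $\mu(\gamma_t)=a_t$. As $\zeta\downarrow0$,

$$\Phi(\gamma_{t-1})-\Phi(\gamma_t)\longrightarrow\frac12\int_{\gamma_t}^{\gamma_{t-1}}\frac{d\gamma}{\gamma+c_{t-1}}=-\frac12\log(1-\Delta_ta_{t-1}).$$

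Hence, for small $\zeta$ and all large $d$, the laws of Proposition 2 belong to $\mathcal P$. Summing (9) and then letting $\zeta\downarrow0$ gives $W\ge F(a)$.

If $\gamma_{n+1}=0$, then $\Phi(\infty)=\Phi(\gamma_1)<R$ for small $\zeta$. The same laws therefore satisfy the entropy bound for large $d$. □

## 5 SCHEDULE OPTIMIZATION

**The optimization problem.** Fix $n\ge2$, the endpoints $\gamma_1$ and $\gamma_{n+1}$, and the parameters $v$ and $R$. We minimize $W$ over the interior points of the grid.

The solution involves a shift $b\ge0$. Define the following quantities, all of which depend on $b$:

$$\ell(x):=\frac12\log\frac{\cosh(b+x)}{\cosh b},\qquad L:=\operatorname{arsinh}\Big(\cosh b\,\sqrt{\tfrac{\gamma_1-\gamma_{n+1}}{\tau}}\Big),\qquad\theta:=\frac Ln,\qquad R_b:=\ell(L)-n\ell(\theta).$$

The function $\ell$ is strictly convex with $\ell(0)=0$, so $R_b>0$. For $x\ge0$ we have $-e^{-2b}\le2\ell(x)-x\le0$, so $R_b\to0$ as $b\to\infty$. Since $R_b$ is continuous in $b$, we can choose

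$$b=0\ \text{ if }R\ge R_0,\qquad\text{and otherwise any }b>0\text{ with }R_b=R.\tag{11}$$

Put $\kappa:=(\gamma_1-\gamma_{n+1})\cosh b\cosh(b+L)/\sinh L$. For $u\in[0,L]$, define

$$\Gamma(u):=\gamma_1-\kappa\big(\tanh(b+u)-\tanh b\big),\qquad A(u):=\frac{\sinh u\,\cosh(b+u)}{\kappa\cosh b}.$$

Then $\Gamma$ decreases from $\gamma_1$ to $\gamma_{n+1}$, while $A(0)=0$ and $A(L)=1/\tau$. The variable $u$ will take the place of log-SNR, and $A$ will give the least favorable MMSE values.

**Theorem 2** (Minimax schedule)**.** *With $b$ as in (11), the following hold.*

*(i) The unique minimizer of $W$ is $\gamma_t=\Gamma((t-1)\theta)$, and the minimum is*

$$V:=\frac n2\log\Big(1+\frac{\sinh^2\theta}{\cosh^2b}\Big).$$

*In particular, $V=n\log\cosh(L/n)$ when $R\ge R_0$.*

*(ii) On this grid, use at step $t$ the isotropic kernel (5), with $f$ the posterior mean and $a=A((t-1)\theta)$. The total error of these kernels is at most $dV$ for every law in $\mathcal P$.*

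*(iii) Let $V_d$ be the minimax value when $\mathcal P$ is restricted to dimension $d$, so that the grid may depend on $d$. Then $V_d\le V$ and $V_d\to V$.*

The proof rests on the following identities.

**Lemma 2** (One step in the variable $u$)**.** *Let $0\le u'<u\le L$. Write $\delta:=u-u'$, $\Delta:=\Gamma(u')-\Gamma(u)$, $C:=\cosh(b+u)$ and $C':=\cosh(b+u')$. Then*

$$\Delta=\frac{\kappa\sinh\delta}{CC'},\qquad1+\Delta A(u)=\frac C{C'}\,\frac{\cosh(b-\delta)}{\cosh b},\qquad1-\Delta A(u')=\frac{C'}C\,\frac{\cosh(b+\delta)}{\cosh b}.\tag{12}$$

*Proof.* The first identity is the subtraction formula for $\tanh$. The second then reduces to

$$\cosh b\,\cosh(b+u-\delta)+\sinh\delta\,\sinh u=\cosh(b+u)\cosh(b-\delta),$$

and both sides equal $\frac12[\cosh(2b+u-\delta)+\cosh(u+\delta)]$. This computation does not use the sign of $\delta$, so exchanging $u$ and $u'$ gives the third identity. □

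*Proof of Theorem 2.* Since $\cosh(b+\theta)\cosh(b-\theta)=\cosh^2b+\sinh^2\theta$, we have $V=n(\ell(\theta)+\ell(-\theta))$.

**Step 1: a lower bound for every grid.** Write an arbitrary grid as $\gamma_t=\Gamma(u_t)$, with $0=u_1<\dots<u_{n+1}=L$. Put $\delta_t:=u_t-u_{t-1}$ and $a_t:=A(u_t)$. By (12),

$$F(a)=\sum_{t=2}^{n+1}\big(\ell(\delta_t)+\ell(-\delta_t)\big),\qquad J(a)=\ell(L)-\sum_{t=2}^{n+1}\ell(\delta_t).$$

Each term of $F(a)$ is nonnegative by convexity, so the $c_t$ are ordered by (10). Also $c_{n+1}=1/v$. Since $\sum_t\delta_t=L$, Jensen's inequality gives both

$$J(a)\le R_b\le R\qquad\text{and}\qquad F(a)\ge V.$$

Thus $a$ is feasible, and Theorem 1 gives $W\ge V$. The inequality is strict unless every $\delta_t$ equals $\theta$.

**Step 2: an upper bound for equal increments.** Now take $u_t=(t-1)\theta$ and $a_t=A(u_t)$. Fix a law in $\mathcal P$, and write

$$\mathcal I:=i(\gamma_1)-i(\gamma_{n+1}),\qquad G_t:=\frac{\kappa\sinh\theta\,\cosh b}{2\cosh^2(b+u_t)}\,\big(m(\gamma_t)-a_t\big).$$

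Let $e$ be the total error per dimension of the kernels in (ii). Summing (6) and using (12) gives

$$e=\ell(L)+n\ell(-\theta)+\frac1{\cosh(b-\theta)}\sum_{t=2}^{n+1}G_t-\mathcal I.\tag{13}$$

Next apply (7) to each step, and bound the convex function $x\mapsto-\frac12\log(1-\Delta_tx)$ from below by its tangent at $a_{t-1}$. By (12),

$$\mathcal I\ge J(a)+\sum_{t=2}^{n+1}\frac{\Delta_t\,(m(\gamma_{t-1})-a_{t-1})}{2(1-\Delta_ta_{t-1})}=R_b+\frac1{\cosh(b+\theta)}\sum_{t=1}^nG_t.$$

Since $a_1=0$ and $m(\gamma_{n+1})\le1/\tau=a_{n+1}$, we have $G_1\ge0\ge G_{n+1}$. Therefore

$$\sum_{t=2}^{n+1}G_t\le\sum_{t=1}^nG_t\le\cosh(b+\theta)\,(\mathcal I-R_b).$$

Substituting into (13) and using $\ell(L)+n\ell(-\theta)=V+R_b$ yields

$$e\le V+\Big(\frac{\cosh(b+\theta)}{\cosh(b-\theta)}-1\Big)(\mathcal I-R_b).\tag{14}$$

If $b=0$, the last term vanishes. If $b>0$, its first factor is positive and $\mathcal I\le R=R_b$. In both cases $e\le V$, which proves (ii). The best Gaussian kernels do at least as well, so Step 1 now gives (i).

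**Step 3: grids that depend on $d$.** Part (i) gives $V_d\le V$. Choose grids whose worst-case error in dimension $d$ is at most $V_d+1/d$. Pass to a subsequence along which $V_d$ tends to its lower limit and the grids converge.

Delete repeated points from the limiting grid. Step 1 still gives a feasible vector with $F(a)\ge V$, because Jensen's inequality allows some $\delta_t$ to be zero. Take the laws constructed from this vector in the proof of Theorem 1. Since (9) allows moving endpoints, that proof applies to the converging grids and gives $\liminf V_d\ge V$. □

We now return to the question in the introduction, in which the terminal signal level is optimized too.

**Corollary 1** (Minimax DDPM)**.** *Fix $T\ge2$, $\beta_1\in(0,1)$ and $R\in(0,\infty]$. Consider data with $\mathbb E\|X_0\|^2\le d$ and $I(X_0;X_1)\le Rd$. Define $b,L,\theta,V$ as above, with $n=T$, $v=1$, $\gamma_1=(1-\beta_1)/\beta_1$ and $\gamma_{T+1}=0$. The minimum over schedules of $\sup\mathcal E/d$ is $V$, and the unique minimizer is*

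$$\bar\alpha_t=(1-\beta_1)\,\frac{\tanh\big((T+1-t)\theta-b\big)+\tanh b}{\tanh(L-b)+\tanh b}.\tag{15}$$

*The bound $dV$ is already achieved by the exact reverse means with covariances $\sigma_t^2I_d$, where*

$$\sigma_t^2=\frac{\beta_t(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}\cdot\frac{\cosh(b-\theta)}{\cosh b}\cdot\frac{\cosh(b+(t-1)\theta)}{\cosh(b+(t-2)\theta)},\qquad t=2,\dots,T.\tag{16}$$

*The same conclusions hold for discrete data with $H(X_0)\le Rd$ in place of the information constraint. For $R=\infty$, we recover (1).*

*Proof.* By (2), $\sup\mathcal E/d\ge W(\boldsymbol\gamma)$. This is at least $V$, and strictly larger for every grid other than that of Theorem 2.

On that grid, the prior $\mathcal N(0,I_d)$ is the rescaled kernel (5) from level $0$ to $\gamma_T$, with $f=0$ and $a=1=A(L)$. In Step 2, the value $m(\gamma_{n+1})$ enters only through (6) and the inequality $G_{n+1}\le0$. It may therefore be replaced by $m_f=\mathbb E\|X_0\|^2/d\le1$, and the bound $dV$ still holds.

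Here $\gamma_1=\sinh^2L/\cosh^2b$, and the product formulas give

$$\Gamma(u)=\frac{\sinh L\,\sinh(L-u)}{\cosh b\,\cosh(b+u)},\qquad\frac{\Gamma(u)}{1+\Gamma(u)}=\frac{\sinh L\,\sinh(L-u)}{\cosh(b+L)\cosh(L-u-b)}.$$

The last expression is proportional to $\tanh(L-u-b)+\tanh b$, which gives (15). Multiplying the variance in (5) by $\bar\alpha_{t-1}/\gamma_{t-1}^2$ and using (12) gives (16). The entropy statement follows from $I(X_0;X_1)\le H(X_0)$ and the last part of Theorem 1. □

**Remark 1** (Why a sigmoid appears)**.** *In terms of $c=1/m-\gamma$, the product in (8) is the cross-ratio*

$$\frac{(s+c(r))(r+c(s))}{(r+c(r))(s+c(s))}.$$

*It is invariant when the same Möbius map is applied to $\gamma$ and $-c$. Geometric grids are orbits of the scalings $\gamma\mapsto q\gamma$. The minimax grid is an orbit of a different Möbius map, selected by the boundary conditions $A(0)=0$ and $A(L)=1/\tau$.*

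**Remark 2** (Learned denoisers and misspecified budgets)**.** *By (6), replacing the posterior mean at step $t$ by $f_t$ adds exactly $\frac{\Delta_t}{2(1+\Delta_ta_t)}\mathbb E\|f_t(X_t)-\mathbb E[X_0\mid X_t]\|^2$ to the error. The derivation of (14) does not use $\mathcal I\le R$, so the guarantee degrades only linearly if the data exceed the budget.*

**Remark 3** (Including the first step)**.** *Consider normalized data of the form $X_0=U+\sqrt{\eta_0}\,Z$, with $\eta_0\in(0,1)$ and $Z$ an independent standard Gaussian. Then $X_0$ is one forward step from the normalized vector $U/\sqrt{1-\eta_0}$. Corollary 1, with $T+1$ steps and first-step noise $\eta_0$, therefore solves the minimax problem for the entire pathwise error $\mathcal E+\mathcal K_1$.*

## 6 COMPARISON WITH OTHER SCHEDULES

In this section $R=\infty$, so that $b=0$ and $V=n\log\cosh(L/n)$.

### 6.1 Standard schedules

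**Corollary 2** (Geometric odds; proof in Appendix A.3)**.** *Let $n=T-1\ge2$ and $\Lambda:=\log(\gamma_1/\gamma_T)$. Let $W_{\rm geo}$ be the worst-case bulk error of the grid $\gamma_{t-1}=e^{\Lambda/n}\gamma_t$.*

*(i) If $v=\infty$, then*

$$W_{\rm geo}=\frac\Lambda{2n}+(n-1)\log\cosh\frac\Lambda{2n},\qquad V=n\log\cosh\frac{\operatorname{arcosh}e^{\Lambda/2}}n.$$

*These are equal for $n=2$, and $W_{\rm geo}>V$ for every $n\ge3$.*

*(ii) If $v=1$ and $\gamma_T\le1\le\gamma_1$, then*

$$\lim_{n\to\infty}\frac{W_{\rm geo}}V=\frac{\Lambda\,(2+\log\gamma_1)}{4L^2},\qquad\text{where }\cosh^2L=\frac{1+\gamma_1}{1+\gamma_T}.$$

In case (i), the ratio $W_{\rm geo}/V$ tends to $(\Lambda+\Lambda^2/4)/\operatorname{arcosh}^2(e^{\Lambda/2})$. Numerically, the maximum of this function is about $1.11$. Geometric odds is thus close to minimax when the scale of the data is unknown. For normalized data it spends too many steps at low SNR, and the ratio in (ii) is unbounded as $\gamma_T\to0$.

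Schedules with $\beta_2\ge\beta_1$, such as the linear schedule, fare much worse. For $v=1$, take $a_1=0$ and $a_t=1/(1+\gamma_t)$ for $t\ge2$ in Theorem 1. This gives, regardless of $T$,

$$W\ge\tfrac12\log\frac{1-\bar\alpha_2}{\beta_1}\ge\tfrac12\log(2-\beta_1).$$

Table 1 evaluates these formulas. The entries are worst-case values, not measurements on trained models.

Table 1: Worst-case bulk error on normalized data. All three schedules use $T=4000$ and the endpoints of the linear schedule in Anonymous (2026), with $\log\gamma_1\approx10.60$ and $\log\gamma_T\approx-10.07$.

| Schedule | linear | geometric odds | minimax |
|---|---|---|---|
| Bits per dimension | $\ge0.51$ | $0.0117$ | $0.0065$ |

### 6.2 Schedules tuned to the data

Suppose the grid may be chosen after the data law is known. The worst-case error is then

$$V^{\rm tuned}:=\sup_{\mathcal P}\ \inf_{\boldsymbol\gamma}\ \frac1d\sum_{t=2}^{n+1}\mathcal K(\gamma_t,\gamma_{t-1}),$$

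where the infimum is over $n$-step grids with the given endpoints.

**Theorem 3** (Tuning gains a factor of two; proof in Appendix A.4)**.** *For $n\ge2$,*

$$\frac V2\le V^{\rm tuned}\le\frac{L^2}{4(n-1)}+\frac{L^3}{6(n-1)^2}.$$

*In particular, $V^{\rm tuned}/V\to1/2$ as $n\to\infty$. The upper bound is achieved in expectation by a random grid that does not depend on the data.*

The random grid is equally spaced in $u$ with a uniform offset. The hard data of Theorem 1 place each drop of the MMSE just after a grid point. With a random offset, a drop falls on average in the middle of a step.

## 7 CONCLUSION

We determined the worst-case Gaussianization error per dimension of every noise schedule and minimized it exactly. The minimax schedule is a sigmoid whose shift is set by the information budget, and explicit scalar variances attain the minimax value. Without a budget, tuning the schedule to the data asymptotically halves that value.

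Two questions remain open. In a fixed dimension, the $1/T^2$ bound of Anonymous (2026) eventually falls below $dV$, and we do not identify the minimax schedule in that regime. We also do not know the exact minimax value for the KL error of the output law alone.

## A PROOFS OF RESULTS FROM THE MAIN TEXT

### A.1 Proof of Lemma 1

We have $Y_s-Y_r=\Delta X+\sqrt\Delta\,Z$, with $Z$ standard Gaussian and independent of $(X,Y_r)$. By sufficiency of $Y_s$,

$$h(Y_s\mid Y_r)=\tfrac d2\log(2\pi e\Delta)+I(X;Y_s\mid Y_r)=\tfrac d2\log(2\pi e\Delta)+d\,(i(s)-i(r)).$$

The conditional covariance of $Y_s$ is $\Delta(I_d+\Delta\Sigma_r)$. The expected cross-entropies against the moment-matched Gaussian and against (5) are therefore, respectively,

$$\frac d2\log(2\pi e\Delta)+\frac12\mathbb E\log\det(I_d+\Delta\Sigma_r),\qquad\frac d2\log\big(2\pi\Delta(1+\Delta a)\big)+\frac d2\,\frac{1+\Delta m_f}{1+\Delta a}.$$

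Subtracting the conditional entropy proves (a) and (b).

For (c), condition on $Y_r$. The law of $Y_{r'}$ given $(Y_r,Y_s)$ is that of a Brownian bridge: it is Gaussian, with affine mean and constant covariance. Append this kernel both to $\mathcal L(Y_s\mid Y_r)$ and to its closest Gaussian. The KL divergence is unchanged, and the second law is now jointly Gaussian in $(Y_{r'},Y_s)$.

Apply the chain rule, conditioning on $Y_{r'}$, and discard the nonnegative marginal term. By the Markov property, the remaining term is the expected divergence from $\mathcal L(Y_s\mid Y_{r'})$ to some Gaussian. It is therefore at least $\mathcal K(r',s)$. □

### A.2 Proof of Proposition 2

If $Q\equiv0$, take the point mass at zero. Otherwise, let $Q$ take the values $Q_0>\dots>Q_k=0$, with jumps at $0<z_1<\dots<z_k$. Define

$$\rho_j:=\frac12\log\frac{1+z_jQ_{j-1}}{1+z_jQ_j}\quad(1\le j\le k),\qquad\Phi_j(\gamma):=\sum_{l\le j}\rho_l+\frac12\log(1+\gamma Q_j)\quad(0\le j\le k).$$

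The difference $\Phi_{j-1}-\Phi_j$ is increasing and vanishes at $z_j$. Hence $\Phi_j$ is the smallest of these functions wherever $Q=Q_j$. Comparing derivatives and values at zero gives $\Phi=\min_j\Phi_j$.

**The code.** Take a rooted tree of depth $k$ in which each vertex at depth $j-1$ has $\lceil e^{d\rho_j}\rceil$ children. Let $N_j$ be the number of vertices at depth $j$. Attach an independent $\mathcal N(0,(Q_{j-1}-Q_j)I_d)$ vector to each vertex at depth $j\ge1$, and call this collection $\mathcal C$.

Choose a uniform leaf $w$. Let $X^{(j)}$ be the sum of the first $j$ vectors on its path, and let $X:=X^{(k)}$. We write $i_{\mathcal C}$ for the information curve of $X$ with $\mathcal C$ fixed.

**Upper bound on the information.** Put $\widehat Q_j:=\frac1d\mathbb E[\|X-X^{(j)}\|^2\mid\mathcal C]$. Unconditionally, $X-X^{(j)}\sim\mathcal N(0,Q_jI_d)$, so conditional Jensen gives $\mathbb E(\widehat Q_j-Q_j)^2\le2Q_j^2/d$.

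Revealing the depth-$j$ ancestor of $w$ costs at most $\log N_j$ nats. The Gaussian capacity bound for the remainder then gives

$$i_{\mathcal C}(\gamma)\le\tfrac1d\log N_j+\tfrac12\log(1+\gamma\widehat Q_j).$$

This holds for every $j$, so $\mathbb E\,(i_{\mathcal C}(\gamma)-\Phi(\gamma))_+\to0$.

**Lower bound on the information.** Fix $\gamma>0$. Let $p_{\mathcal C}$ be the density of $Y_\gamma$ given $\mathcal C$, and let $p_j$ be the density of $\mathcal N(\gamma X^{(j)},\gamma(1+\gamma Q_j)I_d)$, both evaluated at $Y_\gamma$. Then $d\,\mathbb E\,i_{\mathcal C}(\gamma)=\mathbb E\log(p_k/p_{\mathcal C})$.

Condition on $w$, the vectors along its path, and $Y_\gamma$. The leaves whose last common ancestor with $w$ has depth $j$ form a fraction at most $1/N_j$ of all leaves. The likelihood of each such leaf has conditional expectation $p_j$. Thus the conditional expectation of $p_{\mathcal C}$ is at most $\sum_{j=0}^kp_j/N_j$. By Jensen's inequality,

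$$d\,\mathbb E\,i_{\mathcal C}(\gamma)\ge\mathbb E\min_j\log\frac{N_jp_k}{p_j}-\log(k+1).$$

We have $\log(p_k/p_j)=\frac d2\log(1+\gamma Q_j)+\frac12(\chi_j-\chi_k)$, where each $\chi_j$ is marginally chi-squared with $d$ degrees of freedom. Since $\mathbb E|\chi_j-d|\le\sqrt{2d}$,

$$d\,\mathbb E\,i_{\mathcal C}(\gamma)\ge d\,\Phi(\gamma)-(k+1)\sqrt{2d}-\log(k+1).$$

The two bounds together give $i_{\mathcal C}(\gamma)\to\Phi(\gamma)$ in $L^1$.

By a diagonal argument, we can fix one codebook in each dimension so that $\widehat Q_0\to Q_0$ and the information curves $i_d$ converge to $\Phi$ at every rational point. The convergence is locally uniform, because the $i_d$ are monotone and $\Phi$ is continuous. Also $H(X)\le\log N_k=d\,\Phi(\infty)+O(1)$. This proves the first three claims.

**Isotropy of the posterior covariance.** By right-continuity, $Q$ is constant on some interval $(r,r+\varepsilon)\subset(r,s)$. Fix $r'<r''$ in this interval. The functions $i_d$ are concave and $\Phi$ is differentiable there, so their derivatives converge. That is, the MMSE curves $m_d$ converge to $\mu$ on $[r',r'']$. They are uniformly bounded there, since $m_d(\gamma)\le1/\gamma$.

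On this interval $\mu'=-\mu^2$. Using (3),

$$\begin{aligned}\int_{r'}^{r''}\tfrac1d\,\mathbb E\|\Sigma_\gamma-\mu(\gamma)I_d\|_{\rm F}^2\,d\gamma&=m_d(r')-m_d(r'')-2\int_{r'}^{r''}\mu\,m_d+\int_{r'}^{r''}\mu^2\\&\longrightarrow\mu(r')-\mu(r'')-\int_{r'}^{r''}\mu^2=0.\end{aligned}\tag{17}$$

For large $d$ we have $r_d<r'<r''<s_d$, so Lemma 1(c) gives

$$\tfrac1d\,\mathcal K(r_d,s_d)\ge\frac1{r''-r'}\int_{r'}^{r''}\tfrac1d\,\mathcal K(\gamma,s_d)\,d\gamma.$$

The map $x\mapsto\log(1+(s_d-\gamma)x)$ is $s_d$-Lipschitz on $[0,\infty)$. Apply this to the eigenvalues of $\Sigma_\gamma$ in Lemma 1(a). By (17) and Cauchy–Schwarz, the right-hand side converges to the average over $[r',r'']$ of

$$\tfrac12\log\big(1+(s-\gamma)\mu(\gamma)\big)-\big(\Phi(s)-\Phi(\gamma)\big).$$

Letting $r',r''\downarrow r$ proves (9). □

### A.3 Proof of Corollary 2

Put $q:=e^{\Lambda/n}$ and $x_t:=\gamma_ta_t$. Grouping the factors of $F$ by $x_t$ gives

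$$2F=\log\big(1-(1-q^{-1})x_1\big)+\sum_{t=2}^n\log\Big(1+4\sinh^2\!\big(\tfrac\Lambda{2n}\big)\,x_t(1-x_t)\Big)+\log\big(1+(q-1)x_{n+1}\big).$$

Feasibility implies $0\le x_t\le\bar x_t:=\gamma_t/(\gamma_t+1/v)$. Under these constraints, the terms are separately maximized by $x_1=0$, by $x_t=\min(\frac12,\bar x_t)$ for $2\le t\le n$, and by $x_{n+1}=\bar x_{n+1}$. This choice is feasible, because it corresponds to $c_1=\infty$, $c_t=\max(\gamma_t,1/v)$ and $c_{n+1}=1/v$. By Theorem 1, it gives $W_{\rm geo}$.

For $v=\infty$ we have $\bar x_t=1$ and $\cosh^2L=e^\Lambda$, which yields the formulas in (i). In this case

$$\Gamma(u)=\gamma_T\cosh L\,\frac{\cosh(L-u)}{\cosh u},\qquad-(\log\Gamma)'(u)=\tanh u+\tanh(L-u).$$

The last function is strictly concave and symmetric about $L/2$. For $n=2$, the two log-SNR increments of the minimax grid are therefore equal. For $n\ge3$, the first is strictly smaller than the second, so uniqueness in Theorem 2 gives $W_{\rm geo}>V$.

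For $v=1$ we have $\bar x_t=\bar\alpha_t$. Put $x(\lambda):=\min\{\frac12,(1+e^{-\lambda})^{-1}\}$, which satisfies $x'=x(1-x)$ for $\lambda<0$. Convergence of Riemann sums gives

$$nW_{\rm geo}\to\frac\Lambda2\Big(\bar\alpha_T+\int_{\log\gamma_T}^{\log\gamma_1}x(1-x)\,d\lambda\Big)=\frac\Lambda2\Big(\frac12+\frac{\log\gamma_1}4\Big).$$

Since $nV\to L^2/2$, this proves (ii). □

### A.4 Proof of Theorem 3

Here $\ell(x)=\frac12\log\cosh x$, and

$$-\Gamma'(u)=\frac\kappa{\cosh^2u},\qquad-A(u)\Gamma'(u)=\tanh u=2\ell'(u).\tag{18}$$

**Lower bound.** Define $\mu^\star(\Gamma(u)):=A(u)$. Consider a step from $r=\Gamma(u)$ to $s=\Gamma(u')$, with $\delta=u-u'$. By (12) and (18),

$$\tfrac12\log\big(1+\Delta\mu^\star(r)\big)-\tfrac12\int_r^s\mu^\star=\ell(\delta).\tag{19}$$

We approximate $\mu^\star$ using a staircase. By (10) and (12), $c(\gamma):=1/\mu^\star(\gamma)-\gamma$ is nondecreasing from $1/v$ to $\infty$. The function $(1-\varepsilon')\mu^\star$ has the form $Q/(1+\gamma Q)$ with

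$$Q(\gamma)=\frac{1-\varepsilon'}{c(\gamma)+\varepsilon'\gamma}.$$

This $Q$ is continuous, nonincreasing, smaller than $v$, and zero at $\gamma_1$. Extend it by constants outside $[\gamma_{n+1},\gamma_1]$, and approximate it uniformly from below by staircases. For every $\varepsilon>0$, we obtain a staircase with $Q(0)<v$ and $|\mu-\mu^\star|\le\varepsilon$ on $[\gamma_{n+1},\gamma_1]$.

The corresponding laws $P^{(d)}$ lie in $\mathcal P$ for large $d$. For each of them, choose a grid whose error per dimension is within $1/d$ of optimal. Pass to a subsequence along which these grids converge, and let $\delta_t\ge0$ be the limiting increments in $u$. Steps with $\delta_t=0$ contribute at least $0=\ell(0)$. For the other steps, apply (9) and (19). By Jensen's inequality,

$$V^{\rm tuned}\ge\sum_t\ell(\delta_t)-\varepsilon(\gamma_1-\gamma_{n+1})\ge n\ell(L/n)-\varepsilon(\gamma_1-\gamma_{n+1}).$$

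Letting $\varepsilon\downarrow0$ gives $V^{\rm tuned}\ge V/2$.

**Upper bound.** Fix a law in $\mathcal P$, and set

$$g(u):=\frac{\kappa\,\big(m(\Gamma(u))-A(u)\big)}{\cosh^2u}.$$

Then $g(u)\ge-\tanh u$ and $g(L)\le0$. On a step from $u$ to $u'=u-\delta$, use the kernel (5) with the posterior mean and $a=A(u)$. By (3), (6), (12) and (18), its error per dimension is

$$\ell(\delta)+\frac12\Big(g(u)\tanh\delta-\int_{u'}^ug\Big).\tag{20}$$

Let $h:=L/(n-1)$, let $\xi$ be uniform on $(0,h)$, and use the points

$$0,\quad\xi,\quad\xi+h,\quad\dots,\quad\xi+(n-2)h,\quad L.$$

Since $\ell(\delta)\le\delta^2/4$, the expected sum of the first terms in (20) is at most

$$\tfrac14\big((n-2)h^2+\tfrac23h^2\big)=\frac{Lh}4-\frac{h^2}{12}.$$

The interior points have intensity $1/h$ on $(0,L)$, and the step starting at an interior point $u$ has length $\min(u,h)$. The term containing $g(L)$ is nonpositive. The expected sum of the second terms in (20) is therefore at most

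$$-\frac12\int_0^L\omega(u)g(u)\,du,\qquad\omega(u):=1-\frac{\tanh(\min(u,h))}h.$$

From $x-x^3/3\le\tanh x\le x$ for $x\ge0$, we get $0\le\omega(u)\le(1-u/h)_++h^2/3$. Since $-g(u)\le\min(u,1)$, the last integral term is at most

$$\frac12\int_0^h\Big(1-\frac uh\Big)u\,du+\frac{Lh^2}6=\frac{h^2}{12}+\frac{Lh^2}6.$$

The expected total error per dimension is thus at most $Lh/4+Lh^2/6$. For each law, some value of $\xi$ does at least as well as this average, which proves the upper bound. □
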